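# Semiglobal Convergence of Assignably Safe Extremum Seeking: A Spectral Dichotomy for the Attractivity Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convergence of Assignably Safe Extremum Seeking (ASfES) from arbitrarily large sets of initial conditions. For a quadratic objective and an affine barrier function, Williams, Krstic and Scheinker proved local convergence for every adaptation gain $k$, attractivity rate $c$ and filter bandwidth $\omega_f$. We show that convergence is semiglobal for every barrier function and every bandwidth if and only if $c/k$ does not lie strictly between the extreme eigenvalues of the Hessian. Inside that interval, an open dense set of constraint directions admits periodic orbits. The averaged trajectories can even diverge exponentially, with a Hessian whose condition number is arbitrarily close to one. We also show that the model-free rule $\omega_f\ge c$ excludes all such failures, so the rate can be assigned semiglobally without slowing the adaptation. A divergent example is solved in closed form.

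## 1 Introduction

We consider the ASfES algorithm of Williams, Krstic and Scheinker [1], which uses only measured values of $J$ and $h$ to solve

$$\min_\theta J(\theta)\quad\text{subject to}\quad h(\theta)\ge0 .$$

The algorithm passes an estimated gradient flow with gain $k$ through a control barrier function (CBF) safety filter. The user assigns the "attractivity" rate $c$ in the safety condition $\dot h\ge-ch$. All estimates come from low-pass filters of bandwidth $\omega_f$.

The local analysis in [1] proves more than it needs. The linearized average system is Hurwitz for all positive $k,c,\omega_f$, and for every degree of activation of the safety filter, from fully off to fully on. This suggests a question: *does this unconditional stability hold in the large, or are some rates dangerous to assign?*

Some rates are dangerous, and they are the intermediate ones. With $H$ the Hessian of $J$, they form exactly the interval

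$$k\lambda_{\min}(H)<c<k\lambda_{\max}(H). \tag{1}$$

### 1.1 Literature (safe ES, stability of safety filters, inertial gradient projection)

Semiglobal safe extremum seeking (ES) was obtained in [2], for more general $J$ and $h$, by making the adaptation slow. This gives up the assigned rate. Several constraints are treated in [3], building on the safe gradient flow [4].

For linear plants with an affine CBF, global stability is certified by common quadratic Lyapunov functions in [5] and by an equivalent positive-real test in [6]. Two Hurwitz modes are known to be insufficient: see [7], and the example of Marchese et al. discussed in [6]. Likewise, the Kalman conjecture on Lur'e systems fails in dimension four [8, 9]. Those examples use specially chosen plants, whereas here the algorithm fixes both the structure and the nonlinearity.

Without smoothing, the averaged ASfES reduces to the inertial gradient projection flow of [10, 11], with step $k/c$ and damping $\sqrt{\omega_f/c}$. The result of [11] gives convergence when $k\lambda_{\max}(H)\le2c<\omega_f$. Boţ and Csetnek [12] lower the required damping, and allow longer steps if the damping grows with the step. For $c>k\lambda_{\max}(H)$, the forward-backward envelope [13, 14] supplies a gradient structure, so stability in that range is essentially known.

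Our stability proof uses Popov and Zames–Falb multipliers [15] and a continuation argument as in [16]. Our instability proofs use resonance between modes whose energies have opposite signs, a mechanism going back to Cherry [17].

### 1.2 Results and Contribution

We do not modify the algorithm. We prove:

1. Convergence is semiglobal for all barrier functions and bandwidths exactly when (1) fails.
2. Inside (1), exponential divergence occurs on open sets of parameters, however narrow the interval is.
3. An explicit bandwidth, always smaller than $c$, restores semiglobal convergence for every $k$.

Hence, for the problem class of [1], semiglobality and assignability can be had together. The interval (1) is sharp, but we do not claim that the bandwidth in item 3 is optimal.

Organization: Sections 2 and 3 give the algorithm and the main results. Sections 4, 5 and 6 treat convergence, resonance and safety, and Section 7 gives an example. The lemmas and the theorems are proved in the appendix.

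## 2 Algorithm

### 2.1 Assignably Safe Extremum Seeking

With $\theta=\hat\theta+S(t)\in\mathbb R^n$, the algorithm of [1] is

$$
\begin{aligned}
\dot{\hat\theta}&=-kG_J+\gamma\,\phi(kG_J^\top G_h-c\eta_h)\,G_h, & \dot\gamma&=\omega_f\gamma(1-\gamma\|G_h\|^2),\\
\dot G_J&=\omega_f[(J(\theta)-\eta_J)M(t)-G_J], & \dot\eta_J&=\omega_f[J(\theta)-\eta_J],\\
\dot G_h&=\omega_f[(h(\theta)-\eta_h)M(t)-G_h], & \dot\eta_h&=\omega_f[h(\theta)-\eta_h].
\end{aligned}\tag{2}
$$

Here $S_i=a\sin(\omega\omega_i't)$ and $M_i=\frac2a\sin(\omega\omega_i't)$. The function

$$\phi(\sigma)=\tfrac12\big(\sigma+\sqrt{\sigma^2+\delta}\big)$$

is a smoothed version of $\sigma_+=\max\{\sigma,0\}$.

### 2.2 Notation and Coordinates

The state $\tilde x=[\hat\theta-\theta^*;G_J;\eta_J;G_h;\eta_h;\gamma]$ evolves in $\mathcal D=\{\gamma>0\}$. With $\theta^*$, $H$ and $h_1$ as in the assumptions below, we write

$$
\begin{gathered}
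b=\omega_f,\qquad K=kH,\qquad m=\lambda_{\min}(K),\qquad L=\lambda_{\max}(K),\\
\hat h=h_1/\|h_1\|,\qquad A=bK,\qquad \mu=bc,\qquad P=A-\mu I .
\end{gathered}
$$

The distinct eigenvalues of $K$ are $\ell_1<\dots<\ell_N$. The weight $w_i$ is the squared norm of the projection of $\hat h$ onto the $i$th eigenspace, so $\sum w_i=1$. The mean over $t\in[0,2\pi]$ is $\langle\cdot\rangle$, and $C$ denotes constants that may change from line to line.

## 3 Main Results

We work in the setting of [1].

**Assumption 1.** $J(\theta)=J^*+\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ with $H=H^\top\succ0$.

**Assumption 2.** $h(\theta)=h_0+h_1^\top(\theta-\theta^*)$ with $h_1\ne0$.

**Assumption 3.** $k,c,\omega_f,\delta,a>0$. The $\omega_i'$ are distinct positive rationals, none of which is the sum of two others.

The average system, written out in (4), has a unique equilibrium $x^{\rm e}\in\mathcal D$. The corresponding parameter tends to the constrained minimizer as $\delta\to0$ [1].

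We call ASfES *semiglobally convergent* if, for every compact $\mathcal K\subset\mathcal D$ and $\varepsilon>0$, there are $T$ and $\omega^*$ such that

$$\|\tilde x(t)-x^{\rm e}\|\le\varepsilon\quad\text{whenever }\tilde x(0)\in\mathcal K,\ t\ge T,\ \omega\ge\omega^* .$$

The only design constant allowed to depend on $\mathcal K$ is the dither frequency.

**Theorem 1 (Spectral Dichotomy).** *Under Assumptions 1–3, fix $H,k,c,\delta$.*

*(i) If $c\le m$ or $c\ge L$, then ASfES is semiglobally convergent for all $h_0$, $h_1$ and $\omega_f$.*

*(ii) If $m<c<L$, then for every $h_1$ in an open dense subset of $\mathbb R^n$ there are $h_0<0$ and $\omega_f>0$ for which the average system has a nonconstant periodic solution and ASfES is not semiglobally convergent.*

The second result shows that the failure can be unbounded, and that it is not an artifact of the smoothing.

**Theorem 2 (Exponential Divergence).** *Let $n=2$ and $k,c,\varepsilon>0$. There is a nonempty open set of triples $(H,h_1,\omega_f)$, with $m<c<L<(1+\varepsilon)m$, for which the following holds. For every $h_0\in\mathbb R$ and $\delta\ge0$, the solutions of the average system from a nonempty open set of initial states grow exponentially, and $h$ is unbounded below along them.*

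By averaging, the solution of (2) from such a state commits an arbitrarily large safety violation once $\omega$ is large enough.

The third result shows how to avoid both failures. Define

$$
\omega_{\rm P}=\frac{2\sqrt c\,(\sqrt L-\sqrt c)(\sqrt c-\sqrt m)}{\sqrt L+\sqrt m},\qquad \omega^\sharp=\min\{\omega_{\rm P},\;c-m\}. \tag{3}
$$

**Theorem 3 (Bandwidth Rule).** *Under Assumptions 1–3, let $\omega_f>\omega^\sharp$. Then $x^{\rm e}$ is exponentially stable for the average system and attracts all of $\mathcal D$, and ASfES is semiglobally convergent. In particular, $\omega_f\ge c$ suffices for every $n$, $H$, $h$ and $k$.*

## 4 Convergence

We reduce the average system to $n$ damped oscillators coupled through one scalar nonlinearity, and then verify a frequency inequality.

### 4.1 Reducing the Average System

Let $\vartheta$ be the averaged version of $\hat\theta-\theta^*$, and keep the names of the other states. The average system [1] is

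$$
\begin{aligned}
\dot\vartheta&=-kG_J+\gamma\,\phi(kG_J^\top G_h-c\eta_h)G_h, & \dot\gamma&=b\gamma(1-\gamma\|G_h\|^2),\\
\dot G_J&=b(H\vartheta-G_J), & \dot\eta_J&=b\big(J(\theta^*+\vartheta)+\tfrac{a^2}4\operatorname{tr}H-\eta_J\big),\\
\dot G_h&=b(h_1-G_h), & \dot\eta_h&=b(h_0+h_1^\top\vartheta-\eta_h).
\end{aligned}\tag{4}
$$

We use two parts of the averaging theorem [18, Theorem 10.4].

* **(A1)** Solutions of (2) and (4) with the same initial state differ by $O(1/\omega)$ on any bounded time interval.
* **(A2)** If $x^{\rm e}$ is exponentially stable, this holds on $[0,\infty)$, uniformly over compact subsets of its region of attraction.

Introduce

$$\xi=H^{-1}G_J,\qquad \zeta=[\,G_h-h_1;\ \eta_h-h_0-h_1^\top\xi;\ \gamma^{-1}-\|h_1\|^2\,].$$

**Proposition 1 (Reduction).** *Solutions of (4) in $\mathcal D$ exist for all $t\ge0$ and satisfy $\vartheta=\xi+\dot\xi/b$ and*

$$
\frac1b\ddot\xi+\dot\xi+K\xi=\frac{\hat h}{\|h_1\|}\phi(\sigma)+\Delta,\qquad \sigma=h_1^\top(K-cI)\xi-ch_0 . \tag{5}
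$$

*Uniformly over compact sets of initial states,*

$$\|\zeta(t)\|\le C\|\zeta(0)\|e^{-bt/2},\qquad\|\Delta\|\le C\|\zeta\|(1+\|\xi\|).$$

*Each periodic solution of (5) with $\Delta=0$ yields a periodic solution of (4).*

*Proof.* The $G_J$ equation reads $\dot\xi=b(\vartheta-\xi)$. The first two blocks of $\zeta$ decay as $e^{-bt}$, and

$$\tfrac{d}{dt}\gamma^{-1}=-b(\gamma^{-1}-\|G_h\|^2).$$

This gives the bound on $\zeta$ and keeps $\gamma$ positive and bounded.

At $\zeta=0$ the $\vartheta$ equation is (5) with $\Delta=0$. Since $\phi$ is globally Lipschitz, the bound on $\Delta$ and global existence follow. For the last claim, take $\zeta\equiv0$ and let $\eta_J$ be the periodic response of its filter. ∎

We call (5) with $\Delta=0$ the *core system*.

### 4.2 Equilibrium and Linearization

Let $\xi^{\rm e},\sigma^{\rm e}$ be the values of $\xi,\sigma$ at $x^{\rm e}$, and set $z=\xi-\xi^{\rm e}$ and $Z=[z;\dot z]$. The core system becomes

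$$
\ddot z+b\dot z+Az=\hat h u,\qquad y=\hat h^\top Pz,\qquad u=\psi(y), \tag{6}
$$

where $\psi(y)=\frac{b}{\|h_1\|}\big[\phi(\sigma^{\rm e}+\|h_1\|y/b)-\phi(\sigma^{\rm e})\big]$. Thus $\psi(0)=0$ and $0<\psi'<1$.

By [1, Lemma 1], $A-\alpha\hat h\hat h^\top P$ has real positive eigenvalues for every $\alpha\in[0,1]$. The Jacobian of (6) is therefore Hurwitz *at every point*, including along the orbits of Theorems 1(ii) and 2.

What the Jacobian misses is visible in the identity

$$
\frac{d}{dt}\Big[\tfrac12\dot z^\top P\dot z+\tfrac12z^\top PAz-\int_0^y\psi\Big]=-b\,\dot z^\top P\dot z .
$$

The matrix $P$ is indefinite exactly when (1) holds. Some modes then carry negative energy, and two modes can both grow by exchanging energy.

### 4.3 A Frequency Inequality

The transfer function of (6) from $u$ to $u-y$, and the multiplier we pair with it, are

$$
G(s)=\sum_iw_i\frac{s^2+bs+\mu}{s^2+bs+b\ell_i},\qquad \Pi(s)=1+\kappa_1\frac sb-\kappa_2\frac{b}{b+2s}.
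$$

**Proposition 2.** *If $b>\omega^\sharp$, there are $\kappa_1\in\mathbb R$ and $\kappa_2\in[0,1)$ with $\inf_{\nu\in\mathbb R}\operatorname{Re}[\Pi(i\nu)G(i\nu)]>0$.*

*Proof.* Fix an eigenvalue $\ell$ of $K$, and put $\alpha=b\ell$ and $s=i\nu$. The corresponding fraction in $G$ equals $D/|s^2+bs+\alpha|^2$, where

$$D=(\mu-\nu^2)(\alpha-\nu^2)+b^2\nu^2+ib\nu(\alpha-\mu).$$

For any $\kappa_1,\kappa_2$, the function $\operatorname{Re}[\Pi G]$ is continuous and tends to $1$ as $|\nu|\to\infty$. Pointwise positivity therefore suffices.

**Case 1:** $b>\omega_{\rm P}$. With $\kappa_2=0$,

$$
\operatorname{Re}[\Pi D]=(\nu^2-\sqrt{\alpha\mu})^2+b\nu^2\big[b-(\sqrt\ell-\sqrt c)^2-\kappa_1(\ell-c)\big]. \tag{7}
$$

Let $\Sigma=\sqrt m+\sqrt L$ and $\kappa_1=2\sqrt c/\Sigma-1$. Then

$$(\sqrt\ell-\sqrt c)^2+\kappa_1(\ell-c)=\frac{2\sqrt c}{\Sigma}(\sqrt\ell-\sqrt c)(\sqrt\ell+\sqrt c-\Sigma).$$

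This is convex in $\sqrt\ell$ and equals $\omega_{\rm P}$ at both $\ell=m$ and $\ell=L$. Hence (7) is positive for all $\nu$.

**Case 2:** $c-m<b\le\omega_{\rm P}$. Here $m<c<L$, so (3) gives $b\le\omega_{\rm P}<2c$. With $(\kappa_1,\kappa_2)=(-1,1)$,

$$
\operatorname{Re}[\Pi D]=\frac{4\nu^2}{b^2+4\nu^2}\Big[\big(\nu^2-\mu+\tfrac{b^2}2\big)^2+b^2\big(c-\tfrac b4\big)(\ell-c+b)\Big].
$$

So $\operatorname{Re}[\Pi G]$ is positive except at $\nu=0$, where it vanishes. With $(\kappa_1,\kappa_2)=(-1,0)$ it is bounded, and positive near $\nu=0$. It is affine in $\kappa_2$, so $\kappa_1=-1$ and any $\kappa_2<1$ close enough to $1$ will do. ∎

Even for $n=1$, formula (7) shows that the positive-real test $\Pi=1$ requires $b>(\sqrt\ell-\sqrt c)^2$. Common quadratic Lyapunov functions therefore cannot give Theorem 1(i).

**Lemma 1.** *If the conclusion of Proposition 2 holds, then (6) is globally exponentially stable.*

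## 5 Resonance

Both negative results come from one construction. Consider

$$
\ddot q_j+\epsilon\beta\dot q_j+\alpha_jq_j=\epsilon r_jf(q,\epsilon),\qquad q=q_1+\dots+q_N . \tag{8}
$$

The first two modes are nearly resonant: $\alpha_j=n_j^2+\epsilon d_j$ for $j=1,2$, with distinct positive integers $n_1,n_2$. We require $r_1r_2<0$. For $j\ge3$ we require $\alpha_j>0$ and $\sqrt{\alpha_j}\notin\mathbb Z$.

For $B>0$ and a phase $\varphi$, put

$$
B_j=\frac{B\sqrt{|r_j|}}{n_j},\qquad q_1^0=B_1\cos n_1t,\qquad q_2^0=B_2\cos(n_2t+\varphi),\qquad q^0=q_1^0+q_2^0 .
$$

Let $W(\varphi)=\langle F(q^0)\rangle$, where $F'=f(\cdot,0)$.

**Lemma 2.** *Suppose $r_2W'(\varphi)>0$. Suppose also that either $f$ is smooth near $q^0(\mathbb R)\times\{0\}$, or $f=q_+$, $q^0(0)\neq0$ and all zeros of $q^0$ are simple.*

*Then there are $C^1$ functions $\beta>0$, $d_1$, $d_2$ of $(\epsilon,r_1,\dots,r_N,\alpha_3,\dots,\alpha_N)$, defined near $\epsilon=0$ and the given values, for which (8) has a $2\pi$-periodic solution depending continuously on these arguments. At the base point this solution is $(q_1^0,q_2^0,0,\dots,0)$, and*

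$$d_j=2r_j\langle f(q^0,0)\,q_j^0\rangle/B_j^2. \tag{9}$$

Since $W$ is periodic, $r_2W'>0$ holds on an interval of phases whenever $W$ is nonconstant.

### 5.1 Periodic Orbits

**Proposition 3.** *Let $m<c<L$ and $\delta>0$. For an open dense set of $h_1$ there are $h_0<0$ and $b>0$ such that the core system has a nonconstant periodic solution.*

*Proof.* **Step 1: expansion at the constrained minimizer.** For $h_0<0$, put

$$
\sigma^0=\frac{-h_0}{\hat h^\top K^{-1}\hat h},\qquad \xi=\frac{\sigma^0}{\|h_1\|}\big(K^{-1}\hat h+v\big),\qquad q=\hat h^\top(K-cI)v,\qquad \epsilon=\frac{\delta}{4(\sigma^0)^2}.
$$

Then $\sigma=\sigma^0(1+q)$, and the core system reads

$$
\frac1b\ddot v+\dot v+Kv=\hat h\big(q+\epsilon f(q,\epsilon)\big),\qquad f=\frac{2}{1+q+\sqrt{(1+q)^2+4\epsilon}} . \tag{10}
$$

Every $\epsilon>0$ is attained by some $h_0<0$.

**Step 2: modal form.** Restrict to the open dense set of $h_1$ with all $w_i>0$. Then

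$$
\sum_i\frac{w_i}{p+\ell_i}=\frac{\prod_{j=1}^{N-1}(p+\lambda_j)}{\prod_i(p+\ell_i)},\qquad \ell_j<\lambda_j<\ell_{j+1}.
$$

By partial fractions, $w\mapsto\lambda$ is a homeomorphism from the open simplex onto $\prod_j(\ell_j,\ell_{j+1})$. The map $h_1\mapsto w$ is continuous and open. It therefore suffices to find an open dense set of suitable $\lambda$.

Set $\lambda_N=c$. When $\lambda_1,\dots,\lambda_N$ are distinct, define $R_j$ by

$$
\frac{\prod_{i=1}^N(p+\ell_i)}{\prod_{j=1}^N(p+\lambda_j)}=1+\sum_{j=1}^N\frac{R_j}{p+\lambda_j}. \tag{11}
$$

Because $m<c<L$, every $\lambda_j$ lies in $(m,L)$. Since (11) vanishes at $p=-m$, some $R_j$ is negative. Since it vanishes at $p=-L$, some $R_j$ is positive.

With $p=s^2/b+s$, the transfer function of (10) from $\epsilon f$ to $q+\epsilon f$ is (11). Hence any periodic solution of

$$
\frac1b\ddot q_j+\dot q_j+\lambda_jq_j=\epsilon R_jf(q,\epsilon),\qquad q=\textstyle\sum_jq_j, \tag{12}
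$$

gives one of (10). To see this, let $v$ be the periodic response of (10) to the input $q+\epsilon f$. Comparing Fourier coefficients gives $\hat h^\top(K-cI)v=q$.

For $\Lambda>0$, rescaling time to $t\sqrt{b/\Lambda}$ turns (12) into (8) with

$$\alpha_j=\Lambda\lambda_j,\qquad r_j=\Lambda R_j,\qquad \epsilon\beta=\sqrt{b\Lambda}.$$

**Step 3: resonant points are dense.** Relabel the modes so that $R_1R_2<0$. Only the $\lambda_j$ equal to $c$ is fixed. An arbitrarily small change of the others achieves, for suitable $\Lambda,n_1,n_2$,

$$\Lambda\lambda_1=n_1^2,\qquad \Lambda\lambda_2=n_2^2,\qquad \sqrt{\Lambda\lambda_j}\notin\mathbb Z\quad(j\ge3).$$

Indeed, first make $\sqrt{\lambda_2/\lambda_1}$ rational. If $c\notin\{\lambda_1,\lambda_2\}$, rescale this pair slightly so that $\sqrt{\Lambda c}\notin\mathbb Z$. Then adjust the remaining values. Call the resulting point $\lambda^0$.

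**Step 4: the resonant modes are coupled.** Take $B$ small. Here $F(q)=\log(1+q)$, so

$$W=\sum_{l\ge1}\frac{(-1)^{l+1}}{l}\langle(q^0)^l\rangle.$$

The monomial $e^{i(j_1n_1+j_2n_2)t}e^{ij_2\varphi}$ occurs in $(q^0)^l$ exactly when $l-|j_1|-|j_2|$ is even and nonnegative, and its coefficient is then positive.

The coefficient of $e^{in_1\varphi}$ in $W$ comes only from $(j_1,j_2)=(-n_2,n_1)$. All contributing $l$ have the same parity, so the terms have the same sign and their sum is nonzero. Thus $W$ is nonconstant and Lemma 2 applies.

Since $f(q,0)=1-q+O(q^2)$, formula (9) gives $d_j=-r_j+O(B)$. Fix $B$ so small that $d_1d_2<0$.

**Step 5: matching.** It remains to solve

$$\Lambda\lambda_j=n_j^2+\epsilon d_j\qquad(j=1,2)$$

for $(\Lambda,\epsilon)$, where $d_j$ is now a $C^1$ function of $(\epsilon,\Lambda,\lambda)$. At the base point the Jacobian determinant is $\lambda_2d_1-\lambda_1d_2\ne0$. So there is a continuous solution for $\lambda$ near $\lambda^0$, and it satisfies

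$$\Lambda\Big(\frac{\lambda_1}{n_1^2}-\frac{\lambda_2}{n_2^2}\Big)=\epsilon\Big(\frac{d_1}{n_1^2}-\frac{d_2}{n_2^2}\Big).$$

The last factor is nonzero. Hence $\epsilon>0$ on an open half-neighborhood of $\lambda^0$. There we set $b=\epsilon^2\beta^2/\Lambda$ and choose $h_0$ as in Step 1. By Step 3, the union of these half-neighborhoods is open and dense. ∎

### 5.2 Self-Similar Growth

For any $h_0$ and $\delta\ge0$, the core system differs by a bounded term from the positively homogeneous system

$$\ddot\xi+b\dot\xi+A\xi=\hat h\,(\hat h^\top P\xi)_+ . \tag{13}$$

Call a solution of (13) *expanding* if:

* $\xi(t+T)=\rho\,\xi(t)$ for some $T>0$ and $\rho>1$;
* $\hat h^\top P\xi$ changes sign and has only simple zeros;
* $\hat h^\top\xi$ takes a negative value.

Direct substitution shows that if $\xi$ solves (13), then $e^{\upsilon t}\xi$ solves it with the parameters

$$b-2\upsilon,\qquad A-\upsilon(b-\upsilon)I,\qquad \mu-\upsilon(b-\upsilon) \tag{14}$$

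in place of $b,A,\mu$. The matrix $P$ is unchanged.

**Proposition 4.** *Let $n=2$ and $k,c,\varepsilon>0$. There are $H,\hat h,b$ with $m<c<L<(1+\varepsilon)m$ for which (13) has an expanding solution.*

*Proof.* Choose $n_2=n_1+1$ with $(n_2/n_1)^2<1+\varepsilon$. In (8) take $N=2$, $f=q_+$, $r_1=-n_1^2$, $r_2=n_2^2$ and $B=1$. With $s=(t+\varphi)/2$,

$$q^0=2\cos\big((2n_1+1)s-n_1\varphi\big)\cos s .$$

For all but finitely many $\varphi$ modulo $2\pi$, its zeros are simple and $q^0(0)\ne0$.

We have $F(q)=\frac14(q^2+q|q|)$ and

$$\cos s\,|\cos s|=\sum_{l\ge1\text{ odd}}g_l\cos ls,\qquad g_l=\frac{8(-1)^{(l+1)/2}}{\pi l(l^2-4)}\neq0 .$$

Therefore

$$W(\varphi)=\frac14+\frac12\sum_{l\ge1\text{ odd}}g_l\,g_{(2n_1+1)l}\cos(ln_1\varphi),$$

which is nonconstant. Lemma 2 gives a periodic solution $(q_1,q_2)$ for small $\epsilon>0$. It is $C^1$-close to $(q_1^0,q_2^0)$, so the zeros of $q$ are simple and every nontrivial linear combination of $q_1,q_2$ changes sign.

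The numbers $\epsilon r_j/(\alpha_j-\mu)$ are positive for $\mu\in(\alpha_1,\alpha_2)$. Their sum is $O(\epsilon)$ at the midpoint and tends to infinity at the endpoints. Choose $\mu$ so that the sum is $1$, and set

$$
\hat h_j=\sqrt{\frac{\epsilon r_j}{\alpha_j-\mu}},\qquad \xi_j=\frac{q_j}{\hat h_j(\alpha_j-\mu)},\qquad A=\operatorname{diag}(\alpha_1,\alpha_2),\qquad b=\epsilon\beta .
$$

Then $\hat h^\top P\xi=q$, and $\xi$ is a periodic solution of (13).

Applying (14) with $\upsilon=b/4$ makes this solution expanding. The damping stays positive, and $A$ and $\mu$ shift by $O(\epsilon^2)$. So $0<m<c<L<(1+\varepsilon)m$ for small $\epsilon$, where $K=A/b$ and $c=\mu/b$ are computed from the new parameters. Finally, rescaling time multiplies $b$, $K$ and $c$ by a common factor, so $c$ can be given the prescribed value. ∎

Expanding solutions attract nearby directions, which makes the growth robust.

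**Lemma 3.** *Let $n=2$ and $b>0$, let $P$ be invertible, and suppose (13) has an expanding solution. Write (13) as $\dot X=F_0(X)$ with $X=[\xi;\dot\xi]$.*

*There is $\varepsilon_0>0$ such that for every $C_0$ there is a nonempty open set $U$ with the following property. Every trajectory with $X(0)\in U$ and*

$$\|\dot X-F_0(X)\|\le C_0+\varepsilon_0\|X\|$$

*grows exponentially and satisfies $\hat h^\top\xi\le-\varepsilon_0\|X\|$ at arbitrarily large times.*

## 6 Safety

With a somewhat larger bandwidth, the assigned rate is also honored semiglobally. For $\omega_f\ge4c$, write $s^2+bs+bc=(s+c_1)(s+c_2)$ with $c_1\le c_2$. Then $c<c_1\le2c$, and $c_1$ depends only on design constants.

**Corollary 1 (Semiglobal Assignable Attractivity).** *Under Assumptions 1–3, let $\omega_f\ge4c$, and initialize $G_h=h_1$, $\gamma=\|h_1\|^{-2}$ and $\eta_h=h(\hat\theta)$. Uniformly over compact sets of such initial states,*

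$$h(\theta(t))\ge h(\hat\theta(0))\,e^{-\bar ct}-a\sqrt n\,\|h_1\|-O(1/\omega)\qquad\text{for all }t\ge0,$$

*where $\bar c=c$ if $h(\hat\theta(0))<0$, and $\bar c=c_1$ otherwise.*

*Proof.* Along (4), $G_h$ and $\gamma$ stay constant. Let $\bar h=h_0+h_1^\top\vartheta$. Since $\phi(\sigma)\ge\sigma$,

$$\dot{\bar h}=-c\eta_h+w,\qquad \dot\eta_h=b(\bar h-\eta_h),\qquad w\ge0 .$$

The transfer function from $w$ to $\bar h$ is $\frac1{s+c_1}\big(1+\frac{c_1}{s+c_2}\big)$, whose impulse response is nonnegative. So $\bar h(t)\ge\bar h(0)g(t)$, where $g$ has Laplace transform

$$
\frac1{s+c_1}\Big(1+\frac{c_1-c}{s+c_2}\Big)=\frac1{s+c}-\frac{c^2}{(s+c)(s+c_1)(s+c_2)} .
$$

The two forms give $e^{-c_1t}\le g(t)\le e^{-ct}$. Now use Theorem 3, (A2) and $\|S\|\le a\sqrt n$. ∎

## 7 Example: Divergence in 2 Dimensions

The simulations in [1] have $m=L$, so they fall under Theorem 1(i). For a divergent case, start from (13) with

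$$b=0,\qquad A=A_0=\begin{bmatrix}20&36\\36&116\end{bmatrix},\qquad \mu=29,\qquad \hat h=[1;0].$$

The switching variable is $y=-9\xi_1+36\xi_2$. The two linear regimes are as follows.

| Regime | Frequencies | Slow and fast modes |
|---|---|---|
| $y>0$ | $\nu_+=\sqrt{29}$ and $2\nu_+$ | $[29;-12]$ and $[0;1]$ |
| $y<0$ | $\nu_-=\sqrt8$ and $4\nu_-$ | $[3;-1]$ and $[1;3]$ |

In each regime, a motion leaving $\xi=0$ returns there after time $\pi/\nu_\pm$. Its slow velocity component is reversed and its fast one is unchanged. These two reflections and their product are

$$
Q_+=\begin{bmatrix}-1&0\\24/29&1\end{bmatrix},\qquad Q_-=\frac15\begin{bmatrix}-4&3\\3&4\end{bmatrix},\qquad Q_-Q_+=\frac1{145}\begin{bmatrix}188&87\\9&116\end{bmatrix}.
$$

The product has the eigenvalue $\rho=(152+3\sqrt{231})/145\approx1.363$, with eigenvector $V=-[4+\sqrt{231}/3;\,1]$.

Start from $\xi=0$, $\dot\xi=V$, and measure time from the beginning of each phase. With rounded coefficients, the two phases give

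$$
\nu_+y=216.7\sin\nu_+t-171.1\,\frac{\sin2\nu_+t}{2},\qquad \nu_-y=-224.9\sin\nu_-t-162.8\,\frac{\sin4\nu_-t}{4}.
$$

Since $|\sin ls|\le l\sin s$ on $[0,\pi]$, the variable $y$ has the correct sign throughout each phase and has simple zeros. Also $\xi_1<0$ in the first phase. So this is an expanding solution, with $T=\pi/\nu_++\pi/\nu_-\approx1.694$.

By (14) with $\upsilon=-\omega_f/2$, it remains expanding for

$$
0<\omega_f<\frac{2\ln\rho}{T}\approx0.365,\qquad k=\frac1{\omega_f},\qquad H=A_0+\frac{\omega_f^2}4I,\qquad c=\frac{29}{\omega_f}+\frac{\omega_f}4 .
$$

For instance, $\omega_f=0.2$, $k=5$ and $c=145.05$ give about 15% growth per cycle. By Lemma 3, system (4) then has divergent solutions for every $h_0$ and $\delta$. The choice $\omega_f=1/3$ gives divergence with $\omega_f>c/262$.

## 8 Conclusion

The local stability of ASfES at all bandwidths extends to semiglobal convergence exactly when the assigned rate avoids the open spectral interval of $kH$. Inside that interval, slow filters allow a resonance that no linearization detects. A user who does not know $H$ can exclude it by choosing $\omega_f\ge c$, and obtains semiglobal assignable attractivity with $\omega_f\ge4c$.

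The best constant in a model-free convergence rule $\omega_f\ge\text{const}\cdot c$ lies between $1/262$ and $1$. We have not determined it.

## Appendix

### A.1 Proof of Lemma 1

Replace $\psi$ by $\tau\psi$ with $\tau\in[0,1]$. All constants below are independent of $\tau$.

Suppose the system is globally exponentially stable for some $\tau$. Put $v=y-u$, and extend $u$ and $v$ by zero to $t<0$. The map $y\mapsto v$ is strictly increasing and $y\mapsto u$ is nondecreasing. Hence $u=\Phi'(v)$ for a convex $\Phi$ with $0\le\Phi(v)\le uv$.

For $t'\ge0$, convexity gives

$$u(t)\,[v(t)-v(t-t')]\ge\Phi(v(t))-\Phi(v(t-t')),$$

and the right side has zero integral over $t$. Let $\bar v$ be the convolution of $v$ with the probability density $\frac b2e^{-bt/2}$, $t\ge0$. Averaging over $t'$ gives $\int u\bar v\le\int uv$. We also have $uv\ge0$ and $|\int_0^\infty u\dot y|\le y(0)^2/2$. Therefore

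$$I:=\int_0^\infty u\Big(v-\kappa_2\bar v+\frac{\kappa_1}b\dot y\Big)dt\ge-C\|Z(0)\|^2 .$$

Split $y$ into its free and forced responses. The forced parts of $v$ and $\dot y$ have transfer functions $-G$ and $s(1-G)$ from $u$. With $\varepsilon_1=\inf\operatorname{Re}[\Pi G]>0$, Parseval's identity gives

$$I\le-\varepsilon_1\|u\|_{L^2}^2+C\|Z(0)\|\,\|u\|_{L^2}.$$

Thus $\|u\|_{L^2}\le C\|Z(0)\|$. Since the linear part is stable, $\|Z\|_{L^2}$ and $\|Z\|_{L^\infty}$ are both at most $C_1\|Z(0)\|$. By time invariance,

$$T\|Z(T)\|^2\le C_1^2\int_0^T\|Z\|^2dt\le C_1^4\|Z(0)\|^2 .$$

With $T=16C_1^4$ this gives $\|Z(T)\|\le\frac14\|Z(0)\|$.

Changing $\tau$ to $\tau'$ changes the vector field by at most $C|\tau-\tau'|\,\|Z\|$. By Gronwall's inequality there is a fixed $\tau_0>0$ such that $\|Z(T)\|\le\frac12\|Z(0)\|$ whenever $|\tau-\tau'|\le\tau_0$. These systems are also globally exponentially stable. The system with $\tau=0$ is stable, and finitely many steps reach $\tau=1$. ∎

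### A.2 Proof of Lemma 2

Keep $q_1^0,q_2^0$ fixed. Give $q_1$ the initial position and velocity of $q_1^0$, and give $q_2$ those of $\chi q_2^0$. Let $Y$ collect the initial data of the other modes. The unknowns are $(Y,\chi,\beta,d_1,d_2)$.

For $j=1,2$, equation (8) reads

$$\ddot q_j+n_j^2q_j=\epsilon E_j,\qquad E_j=r_jf-\beta\dot q_j-d_jq_j.$$

By variation of constants, the solution is $2\pi$-periodic if the modes $j\ge3$ return to $Y$ and

$$\langle E_j\,q_j^0\rangle=\langle E_j\,\dot q_j^0\rangle=0\qquad(j=1,2). \tag{15}$$

These conditions are $C^1$ in the unknowns and parameters. For $f=q_+$, this holds because $q^0$ crosses zero transversally at interior times. The nearby flow and the integrals in (15) are then composed of finitely many smooth pieces with smoothly varying switching times.

Now take $\epsilon=0$ and the given parameter values. The return condition for $j\ge3$ is a homogeneous linear equation in $Y$ alone. It is nonsingular because $\sqrt{\alpha_j}\notin\mathbb Z$.

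At $Y=0$ we have $q=q_1^0+\chi q_2^0$ and $\langle f(q,0)\dot q\rangle=0$. Hence

$$
\frac1{r_1}\langle E_1\dot q_1^0\rangle+\frac\chi{r_2}\langle E_2\dot q_2^0\rangle=\frac{\beta B^2}2\operatorname{sgn}(r_2)\,(1-\chi^2). \tag{16}
$$

Use the left side of (16) in place of $\langle E_1\dot q_1^0\rangle$. It vanishes at $\chi=1$, where the remaining expressions are

$$
\langle E_2\dot q_2^0\rangle=r_2n_2W'(\varphi)-\tfrac12\beta n_2^2B_2^2,\qquad \langle E_jq_j^0\rangle=r_j\langle fq_j^0\rangle-\tfrac12d_jB_j^2 .
$$

These vanish for $\beta=2r_2W'(\varphi)/(n_2B_2^2)>0$ and $d_j$ as in (9). In the order $(Y,\chi,\beta,d_1,d_2)$, the Jacobian is block triangular with invertible diagonal blocks. The implicit function theorem completes the proof. ∎

### A.3 Proof of Lemma 3

Let $X^*$ be the expanding solution, with the time origin off the switching plane. The crossings are transversal and $F_0$ is continuous. So the time-$T$ map is smooth near $X^*(0)$, and its derivative is the monodromy matrix of

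$$\ddot v+b\dot v+\big(A-\mathbf 1_{\{\hat h^\top P\xi^*(t)>0\}}\,\hat h\hat h^\top P\big)v=0 . \tag{17}$$

The matrices $PA$ and $P\hat h\hat h^\top P$ are symmetric. Hence, along any two solutions of (17), the nondegenerate form $v_1^\top P\dot v_2-\dot v_1^\top Pv_2$ is proportional to $e^{-bt}$. The Floquet multipliers, with multiplicity, are therefore invariant under $\lambda\mapsto e^{-bT}/\lambda$.

Both $\xi^*$ and $\dot\xi^*$ solve (17) with multiplier $\rho$. They are independent, since otherwise $X^*$ would move along a ray and $\hat h^\top P\xi^*$ would not change sign. The four multipliers are thus

$$\rho,\quad\rho,\quad e^{-bT}/\rho,\quad e^{-bT}/\rho .$$

By homogeneity, (13) induces a flow of the direction $X/\|X\|$ on the unit sphere, where $X^*$ traces a closed orbit $\Gamma$. Removing the radial multiplier and dividing by $\rho$ gives the multipliers $1$, $e^{-bT}/\rho^2$, $e^{-bT}/\rho^2$ of $\Gamma$. So $\Gamma$ is exponentially orbitally stable.

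We can therefore choose a multiple $T_1$ of $T$, and then small $\varepsilon_2,\varepsilon_3>0$, so that every solution of (13) whose initial direction is within $\varepsilon_2$ of $\Gamma$ has three properties:

* its direction at time $T_1$ is within $\varepsilon_2/2$ of $\Gamma$;
* $\|X(T_1)\|\ge3\|X(0)\|$;
* $\hat h^\top\xi\le-2\varepsilon_3\|X\|$ at some time in $[0,T_1]$.

Such a solution also satisfies $\|X(t)\|\ge\|X(0)\|/C$ on $[0,T_1]$. By Gronwall's inequality, a perturbed trajectory with the same initial state deviates from it on $[0,T_1]$ by at most $C(C_0+\varepsilon_0\|X(0)\|)$.

Take $\varepsilon_0\le\varepsilon_3$ small and then $R$ large, and set

$$U=\{X:\ \|X\|>R,\ \operatorname{dist}(X/\|X\|,\Gamma)<\varepsilon_2\}.$$

A perturbed trajectory starting in $U$ is again in $U$ after time $T_1$, with its norm at least doubled. In between, it satisfies $\hat h^\top\xi\le-\varepsilon_3\|X\|$ at some time. Iterating proves the lemma. ∎

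### A.4 Proof of Theorem 3

By Proposition 2 and Lemma 1, there is $T$ such that the time-$T$ map of (6) at least halves $\|Z\|$. For solutions of (4) from a compact subset of $\mathcal D$, Proposition 1 and Gronwall's inequality give

$$\|Z((j+1)T)\|\le(\tfrac12+\varepsilon_j)\|Z(jT)\|+\varepsilon_j,\qquad \varepsilon_j=C\|\zeta(0)\|e^{-bjT/2}.$$

Hence $\|Z\|+\|\zeta\|$ is bounded by a constant times its initial value times a decaying exponential. The remaining state $\eta_J$ is a stable filter driven by a smooth function of $Z$.

Since $(Z,\zeta,\eta_J)$ are smooth coordinates on $\mathcal D$, the equilibrium $x^{\rm e}$ is exponentially stable and attracts compact subsets of $\mathcal D$ uniformly. Semiglobal convergence follows from (A2). Finally, $\omega^\sharp\le c-m<c$. ∎

### A.5 Proof of Theorem 1

If $c\le m$ or $c\ge L$, then $\omega^\sharp\le0$, and (i) follows from Theorem 3.

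If $m<c<L$, Propositions 3 and 1 give a nonconstant periodic solution of (4). For some $\varepsilon>0$, its distance from $x^{\rm e}$ exceeds $2\varepsilon$ at arbitrarily large times. Given any $T$, fix such a time $t\ge T$. By (A1), the solution of (2) with the same initial state has $\|\tilde x(t)-x^{\rm e}\|>\varepsilon$ for all large $\omega$. So ASfES is not semiglobally convergent. ∎

### A.6 Proof of Theorem 2

Take the parameters of Proposition 4, with $h_1=\hat h$. The matrix $P$ is invertible because $n=2$ and $m<c<L$. Let $F_0$ and $\varepsilon_0$ be as in Lemma 3.

Consider any sufficiently close triple $(H,h_1,\omega_f)$, any $h_0$ and any $\delta\ge0$. Note that $|\phi(\sigma)-\sigma_+|\le\sqrt\delta/2$. If $\zeta(0)$ is small, Proposition 1 then gives

$$\|\dot X-F_0(X)\|\le C_0+\varepsilon_0\|X\|$$

along (4), for some $C_0$. By Lemma 3, the solutions from a nonempty open set of initial states grow exponentially.

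Because $h_1$ is close to the original $\hat h$, the quantity $h_1^\top\xi$ is unbounded below along these solutions, and hence so is $\eta_h$. Since $\eta_h$ is the output of a first-order low-pass filter with input $h$, the barrier function $h$ is unbounded below as well. ∎
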